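\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hf}{\frac{1}{2}}
\newcommand{\eop}{\hfill$\Box$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Addition of Unitary Random Matrices Beyond the Free Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"orlich and Jarosz computed the large--$N$ eigenvalue densities of three non--Hermitian models: CUE plus CUE, the sum of $M$ CUE matrices, and CUE plus GUE. We prove that in each model, with its parameters fixed, the mean density has a complete asymptotic expansion in powers of $1/N^{2}$. The expansion holds pointwise, uniformly on compact subsets of the open spectral domain; the origin is excluded for CUE plus CUE, and for CUE plus GUE at the critical coupling. For sums of CUE matrices we allow weights and compute the first correction, which is non--zero for $M\geq3$ equal weights. For CUE plus CUE we find, for every $N$, the density and the joint law of the moduli of the eigenvalues. In this model the corrections are exponentially small away from the origin and the borderline, and the density diverges as $1/|z|$ at the origin.
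\end{abstract}

\maketitle

\section{Introduction}

\subsection{Preface}

Sums of independent unitary matrices are among the simplest non--normal models whose eigenvalues fill a two--dimensional domain. G\"orlich and Jarosz~\cite{GJ} studied three such models at $N=\infty$. For the sum of $M\geq2$ CUE (Haar unitary) matrices they obtained the density
\begin{equation}\label{eq:limit}
\frac{M^{2}(M-1)}{\pi(M^{2}-|z|^{2})^{2}},\qquad |z|<\sqrt{M}.
\end{equation}
For $U+pH$, with $H$ a GUE matrix, they obtained a density on an ellipse, with a circular hole when $p<1$. Their simulations for $M=2$ also showed a peak at the origin, which they suspected to be spurious.

The limits are now well understood. Formula (\ref{eq:limit}) is a Brown measure computed earlier by Haagerup and Larsen~\cite{HL}, and Basak and Dembo~\cite{BD} proved that the eigenvalues converge to it. Jarosz~\cite{J} extended the calculation to weighted sums. General convergence results are the single ring theorem~\cite{GKZ,RV} and its deformed version~\cite{HZ}, which allows a Hermitian summand. Convergence has recently been proved also for all polynomials in GUE matrices~\cite{CKMYZ} and for random regular digraphs~\cite{HH}.

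Less is known about the finite--size corrections. The local laws of~\cite{BES,HZ} control smooth bulk averages down to the scale $N^{-1/2+\epsilon}$, with an error $N^{-1+\epsilon}$ for a fixed test function. They give neither the density at a point nor a correction term. Expansions in $1/N^{2}$ are known for smooth functions of self--adjoint polynomials~\cite{P,CN}, but the eigenvalues of a non--normal $X$ are governed by the logarithm of $(X-z)^{\dagger}(X-z)$, which is singular inside the spectral domain. The exact formulae of Wei and Fyodorov~\cite{WF} and of Kieburg and K\"osters~\cite{KK} express the eigenvalue statistics through the singular values, whose joint law for a sum is in general not explicit.

In this paper we determine the mean density of all three models to every order in $1/N$, at fixed values of $M$, of the weights and of $p$, and away from the borderline.
\begin{itemize}
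\item For CUE plus CUE (Theorem~\ref{th:two}) we give a closed formula for every $N$. It shows that (\ref{eq:limit}) is exponentially accurate for $0<|z|<\sqrt2$, and that the model does have a peak at the origin.
\item For weighted sums of CUE matrices (Theorem~\ref{th:many}) we prove a pointwise expansion in $1/N^{2}$ and compute its first correction. For $M\geq3$ equal weights the expansion includes the origin, and $N^{-2}$ is the exact order of the error in (\ref{eq:limit}).
\item For CUE plus GUE (Theorem~\ref{th:gue}) we prove a pointwise expansion in $1/N^{2}$ inside the ellipse, for $|z|^{2}>1-p^{2}$.
\end{itemize}

Sec.~\ref{s:formalism} sets up the finite--$N$ identities that we need. Secs.~\ref{s:two}, \ref{s:many} and \ref{s:gue} treat the three models, and sec.~\ref{s:summary} lists what remains open.

\subsection{Summary of the Approach}

Let $X$ be a random $N\times N$ matrix with eigenvalues $z_{1},\ldots,z_{N}$. Its mean density is
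\begin{equation}
\rho_{N}(z)=\frac1N\,\E\sum_{k}\delta^{(2)}(z-z_{k})=\frac{1}{\pi N}\,\partial_{z}\partial_{\bar z}\,\E\log|\det(z-X)|^{2}.
\end{equation}
Pointwise statements refer to the continuous version of $\rho_{N}$, which the proofs provide for large $N$ on the sets in question. We call $X$ \emph{bi--invariant} if its law is unchanged under left and right multiplication by unitary matrices. For such $X$, let $\cN(u)$ be the expected number of eigenvalues with $|z_{k}|^{2}\leq u$. Averaging over the phase of $z$ gives, with $u=|z|^{2}$,
\begin{equation}\label{eq:jensen}
L(u)\equiv\E\log|\det(z-X)|^{2}=\E\sum_{k}\log\max(u,|z_{k}|^{2}),\qquad \cN(u)=uL'(u),\qquad \rho_{N}(z)=\frac{\cN'(u)}{\pi N}.
\end{equation}

To obtain the expansions we write the density through integrals whose dimension does not grow with $N$. They have the shape familiar from the supersymmetry method: the exponent is $N(S(s)-S(\zeta))$, where $s$ is real and $\zeta$ runs over vertical lines. In our models $S$ is concave, and real--rootedness of a polynomial controls $S$ on the whole of the vertical lines. The antisymmetry of the exponent removes the odd powers of $1/N$.

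We write $[v^{b}]$ for the coefficient of $v^{b}$. The letters $c,C$ denote positive constants which may change from line to line.

\section{Finite--$N$ Formalism for Unitary Random Matrices}
\label{s:formalism}

\subsection{Introduction}

In this section each random matrix is bounded, or is the sum of a bounded and a Gaussian matrix. Let $\lambda=(\lambda_{1},\ldots,\lambda_{N})$ be the eigenvalues of $X^{\dagger}X$, and let $s_{(a|b)}$ be the Schur polynomial of the hook $(a+1,1^{b})$. Define
\begin{equation}\label{eq:Phi}
\Phi_{X}(t,v)=1-(1-v)\sum_{a\geq0}\sum_{b=0}^{N-1}(-1)^{a}t^{a+b+1}v^{b}\left(\frac{(N-1-b)!}{(N+a)!}\right)^{2}\E\,s_{(a|b)}(\lambda).
\end{equation}
This function is entire in $t$. \emph{All identities in $v$ are understood modulo $v^{N}$.} As the next proof shows, $\Phi_{X}$ is a specialization of the matrix Bessel transform. Its one--row terms give the Hankel transform used by Kluyver~\cite{K} for $N=1$, and its one--column terms give the asymmetric finite free convolution of~\cite{MSS}.

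We shall use the functions
\begin{equation}
j_{n}(t)=\sum_{a\geq0}\frac{(-t)^{a}}{a!\,(n+a)!}=t^{-n/2}J_{n}(2\sqrt t),\qquad k(y)=\sum_{b=0}^{N-1}\frac{(N-1-b)!}{b!}\,y^{b},
\end{equation}
and the bound $j_{n}(t)=O(t^{-n/2-1/4})$ as $t\to\infty$.

\subsection{Addition Law}

\begin{lemma}\label{l:add}
If $X$ and $Y$ are independent and $Y$ is bi--invariant, then $\Phi_{X+Y}=\Phi_{X}\Phi_{Y}$.
\end{lemma}

\emph{Proof.} We use standard facts on Schur functions~\cite{Mac}. For a partition $\mu$, let $h_{\mu}$ be the product of its hook lengths and let $(N)_{\mu}=\prod_{(i,j)\in\mu}(N+j-i)$. Then $e^{\Tr B}=\sum_{\mu}s_{\mu}(B)/h_{\mu}$ and $s_{\mu}(1_{N})=(N)_{\mu}/h_{\mu}$. For independent CUE matrices $U,V$, Schur orthogonality in $U$ and then in $V$ gives
\begin{equation}\label{eq:bessel}
\E\exp\big(2\,\re\Tr(AUXV)\big)=\sum_{\mu}\frac{\E\,s_{\mu}(X^{\dagger}X)}{(N)_{\mu}^{2}}\,s_{\mu}(A^{\dagger}A),
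\end{equation}
where $\mu$ has at most $N$ rows. The left side for $X+Y$ is the product of the left sides for $X$ and $Y$.

Consider the homomorphism of the ring of symmetric functions which sends the $n$--th power sum to $(-t)^{n}(1-v^{n})$. It sends $s_{(a|b)}$ to $-t(1-v)(-t)^{a}(tv)^{b}$, and it annihilates $s_{\mu}$ for every other non--empty $\mu$. Modulo $v^{N}$ it annihilates all $s_{\mu}$ with more than $N$ rows. It is therefore a homomorphism on symmetric polynomials in the $N$ eigenvalues of $A^{\dagger}A$. Since $(N)_{(a|b)}=(N+a)!/(N-1-b)!$, it maps (\ref{eq:bessel}) to (\ref{eq:Phi}), degree by degree. \eop

Let $G$ have independent standard complex Gaussian entries. For $\sqrt\epsilon\,G$ the left side of (\ref{eq:bessel}) is $\exp(\epsilon\Tr A^{\dagger}A)$, so $\Phi_{\sqrt\epsilon G}=e^{-\epsilon t(1-v)}$.

\subsection{Example: CUE}

Let $U$ be unitary. Then $\Phi_{wU}(t,v)=\phi(|w|^{2}t,v)$, where $\phi$ is (\ref{eq:Phi}) with all $\lambda_{i}=1$. Inserting $h_{(a|b)}=(a+b+1)\,a!\,b!$ we find
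\begin{equation}\label{eq:dphi}
\partial_{t}\phi(t,v)=-(1-v)\,j_{N}(t)\,k(tv).
\end{equation}
Since $a(N+a)+b(N-b)=(a+b)(N+a-b)$, the coefficient of $(-t)^{a}(tv)^{b}$ in $\phi$ equals $(N+a-b)(N-1-b)!/(a!\,b!\,(N+a)!)$. Hence
\begin{equation}\label{eq:phi}
\phi(t,v)=\sum_{b=0}^{N-1}\frac{(N-1-b)!}{b!}(tv)^{b}\big(j_{N-1}(t)-b\,j_{N}(t)\big),\qquad [v^{b}]\phi=O(t^{b-N/2+1/4}).
\end{equation}

\subsection{Counting the Eigenvalues}

Suppose first that $X$ is deterministic and that the $\lambda_{i}$ are positive and distinct. Let
\[
\ell_{i}(x)=\prod_{j\neq i}\frac{x-\lambda_{j}}{\lambda_{i}-\lambda_{j}}=\sum_{m=0}^{N-1}\ell_{im}x^{m},
\]
and put $m=N-1-b$. By Lagrange interpolation, $\sum_{i}\ell_{im}\lambda_{i}^{n}=\delta_{nm}$ for $n<N$. By Cramer's rule and the determinantal formula for Schur polynomials, the same sum is $(-1)^{b}s_{(a|b)}(\lambda)$ for $n=N+a$. Therefore
\begin{equation}\label{eq:psi}
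[v^{b}]\frac{\Phi_{X}}{1-v}=\frac{m!^{2}}{(-t)^{m}}\sum_{i}\ell_{im}\,j_{0}(t\lambda_{i})=\sum_{i}\ell_{im}\lambda_{i}^{m}\,g_{m}(t\lambda_{i}),\qquad g_{m}(x)=m!^{2}\sum_{n\geq m}\frac{(-x)^{n-m}}{n!^{2}}.
\end{equation}

\begin{lemma}\label{l:count}
Let $N\geq2$, and let $X$ be bounded and bi--invariant. Suppose that $[v^{b}]\Phi_{X}=O(t^{b-N+3/4})$ as $t\to\infty$, for each $b<N$. Then for $u>0$
\begin{equation}\label{eq:count}
\cN(u)=\sum_{b=0}^{N-1}T_{b},\qquad T_{b}=u\int_{0}^{\infty}j_{N}(ut)\,[v^{b}]\big(k(utv)\,\Phi_{X}(t,v)\big)\,\dd t.
\end{equation}
\end{lemma}

\emph{Proof.} We have $g_{m}(0)=1$ and $g_{m}(x)=O(x^{-1/4})$. So $\int_{0}^{\infty}(e^{-t}-g_{m}(t\lambda))\,\dd t/t$ is $\log\lambda$ plus a constant depending on $m$, and the integral of the absolute value is at most $C(1+|\log\lambda|)$. The numbers $\ell_{im}\lambda_{i}^{m}$ sum to $1$ over $i$ and also over $m$. Summing (\ref{eq:psi}) over $b$ thus gives, for a deterministic $Y$ with distinct positive singular values,
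\begin{equation}\label{eq:logdet}
\log|\det Y|^{2}=\mathrm{const}+\int_{0}^{\infty}\left(Ne^{-t}-[v^{N-1}]\frac{\Phi_{Y}(t,v)}{(1-v)^{2}}\right)\frac{\dd t}{t},
\end{equation}
where the constant depends only on $N$.

Take $Y=X-z+\sqrt\epsilon\,G$ with $|z|^{2}=u$. The density of its squared singular values is at most $C\Delta(\lambda)^{2}e^{-c\sum\lambda_{i}}$, where $\Delta$ is the Vandermonde determinant. Since $\Delta(\lambda)\ell_{im}$ is a polynomial, Fubini's theorem allows us to average (\ref{eq:logdet}). By Lemma~\ref{l:add},
\[
\Phi_{Y}=e^{-\epsilon t(1-v)}\,\phi(ut,v)\,\Phi_{X}.
\]

Now let $\epsilon\downarrow0$. The function $\zeta\mapsto\log|\det(X-z+\zeta G)|$ is subharmonic and the law of $G$ is invariant under phases, so the averaged left side decreases to $L(u)$. On the right side, the coefficients of $e^{-\epsilon t(1-v)}$ lie in $[0,1]$ and those of $\phi(ut,v)\Phi_{X}$ are $O(t^{-N/2})$. Dominated convergence removes the factor $e^{-\epsilon t(1-v)}$.

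Finally, differentiate in $u$ using (\ref{eq:dphi}). The new integrand is $O(t^{-(N+1)/2})$, locally uniformly in $u>0$, so this is legitimate. Together with (\ref{eq:jensen}) it gives (\ref{eq:count}). \eop

\section{CUE Plus CUE Model}
\label{s:two}

\subsection{Introduction}

Let $X=U_{1}+U_{2}$, with independent CUE summands. Write $f_{a,b}(x)$ for the density of the $\mathrm{Beta}(a,b)$ law and $I_{x}(a,b)$ for its distribution function.

\begin{theorem}\label{th:two}
Let $B_{kl}=B_{lk}$, $1\leq k\leq l\leq N$, be independent, with $B_{kk}\sim\mathrm{Beta}(k-\hf,\hf)$ and $B_{kl}\sim\mathrm{Beta}(k+l-1,1)$ for $k<l$. Then, as unordered sets,
\begin{equation}\label{eq:moduli}
\big\{|z_{k}|^{2}\big\}_{k=1}^{N}\ \stackrel{\mathrm{law}}{=}\ \Big\{4\prod_{l=1}^{N}B_{kl}\Big\}_{k=1}^{N}.
\end{equation}
For $x=|z|^{2}/4\in(0,1)$,
\begin{equation}\label{eq:rho2}
\rho_{N}(z)=\frac{1}{8\pi N}\sum_{k=1}^{N}\Big(f_{k-\hf,N+\hf}(x)+f_{k+\hf,N-\hf}(x)\Big).
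\end{equation}
On each compact subset of $0<|z|<\sqrt2$,
\begin{equation}\label{eq:expsmall}
\rho_{N}(z)=\frac{4}{\pi(4-|z|^{2})^{2}}+O(e^{-cN}).
\end{equation}
For each $N$, the product $|z|\rho_{N}(z)$ has a positive limit at $z=0$, and for $w\neq0$
\begin{equation}\label{eq:peak}
\lim_{N\to\infty}\rho_{N}\Big(\frac{w}{\sqrt N}\Big)=\frac{1}{4\pi}\left(\mathrm{erf}\,\frac{|w|}{2}+\frac{e^{-|w|^{2}/4}}{\sqrt\pi\,|w|}\right).
\end{equation}
\end{theorem}

\subsection{Solution}

We begin with an extension of Kostlan's observation~\cite{Kos}, which is implicit in~\cite[Remark 2.3]{KK}. \emph{If $Y$ is bi--invariant and has a density $f$, then the unordered moduli of its eigenvalues have the law of the unordered diagonal of $R$ in the QR decomposition $Y=QR$.}

Indeed, let $W(r)=\int f(\mathrm{diag}(r)+T)\,\dd T$, where $T$ is strictly upper triangular. By the Schur decomposition, the randomly ordered eigenvalues have a density proportional to $|\Delta(z)|^{2}W(|z_{1}|,\ldots,|z_{N}|)$. In particular $W$ is symmetric. Integration over the phases gives the symmetrization of $W(r)\prod_{k}r_{k}^{2(N-k)+1}$, and this last function is proportional to the density of the diagonal of $R$.

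Write $X=(1+V)U_{1}$, where $V=U_{2}U_{1}^{\dagger}$ is a CUE matrix. The matrix $X$ is bi--invariant and its singular values have a joint density, so the statement applies to $Y=X^{-1}$. Under the Cayley transform $V=(1-iH)(1+iH)^{-1}$, the Hermitian matrix $H$ has a density proportional to $\det(1+H^{2})^{-N}$~\cite{Hua}, and $Y^{\dagger}Y=(1+H^{2})/4$. Hence $\{|z_{k}|^{2}\}$ has the law of $\{4D_{k-1}/D_{k}\}$, where $D_{k}$ is the $k$--th leading minor of $1+H^{2}$ and $D_{0}=1$.

We compute these minors by adding one row and column at a time, in the manner of Hua and Neretin~\cite{Hua,Ner}. Let
\[
H_{n+1}=\begin{pmatrix}H_{n}&h\\ h^{\dagger}&h_{0}\end{pmatrix},\qquad 1+H_{n}^{2}=KK^{\dagger},\qquad h=K\eta,
\]
with $K$ lower triangular. The Schur complement $1+ih_{0}+h^{\dagger}(1+iH_{n})^{-1}h$ has real part $1+|\eta|^{2}$, so we may write it as $(1+|\eta|^{2})(1+i\tau)$ with $\tau$ real. Then
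\[
\det(1+H_{n+1}^{2})=\det(1+H_{n}^{2})\,(1+|\eta|^{2})^{2}(1+\tau^{2}),\qquad \dd h\,\dd h_{0}=\det(1+H_{n}^{2})\,(1+|\eta|^{2})\,\dd\eta\,\dd\tau,
\]
and consequently
\begin{equation}
\frac{\dd H_{n+1}}{\det(1+H_{n+1}^{2})^{n+1}}=\frac{\dd H_{n}}{\det(1+H_{n}^{2})^{n}}\cdot\frac{\dd\eta}{(1+|\eta|^{2})^{2n+1}}\cdot\frac{\dd\tau}{(1+\tau^{2})^{n+1}}.
\end{equation}
Thus the variables $\eta$ and $\tau$ of the steps $n=0,\ldots,N-1$ are all independent.

Define $y_{1},\ldots,y_{n}\geq1$ by $y_{1}\cdots y_{k}=1+|\eta_{1}|^{2}+\ldots+|\eta_{k}|^{2}$. The change of variables from $|\eta_{k}|^{2}$ to $y_{k}$ has Jacobian $\prod_{k}y_{k}^{n-k}$, so the density of the $y_{k}$ is proportional to $\prod_{k}y_{k}^{-n-k-1}$. Therefore $B_{k,n+1}=1/y_{k}$ and $B_{n+1,n+1}=1/(1+\tau^{2})$ are independent and have the laws stated in the theorem.

The upper left $n\times n$ block of $1+H_{n+1}^{2}$ is $K(1+\eta\eta^{\dagger})K^{\dagger}$. So the step from $n$ to $n+1$ multiplies $D_{k}/D_{k-1}$ by $y_{k}$ for each $k\leq n$, and it creates the new ratio $D_{n+1}/D_{n}=y_{1}\cdots y_{n}(1+\tau^{2})$. This proves (\ref{eq:moduli}).

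Multiplying the moments of the beta variables, we get
\[
\E\Big(\prod_{l}B_{kl}\Big)^{s}=\frac{2k-1+s}{2k-1}\cdot\frac{\Gamma(k-\hf+s)\,\Gamma(k+N)}{\Gamma(k-\hf)\,\Gamma(k+N+s)}.
\]
The splitting $2k-1+s=(k-\hf)+(k-\hf+s)$ shows that these are the moments of the equal mixture of $\mathrm{Beta}(k-\hf,N+\hf)$ and $\mathrm{Beta}(k+\hf,N-\hf)$. This proves (\ref{eq:rho2}).

\subsection{The Bulk and the Peak}

The identity $(1-x)^{2}f_{a+1,b}(x)=b\,[I_{x}(a,b+1)-I_{x}(a+1,b+1)]$ makes (\ref{eq:rho2}) telescope:
\begin{equation}
8\pi N\rho_{N}(z)=f_{\hf,N+\hf}(x)+\sum_{\pm}\frac{N\pm\hf}{(1-x)^{2}}\Big[I_{x}\big(\tfrac12,N+1\pm\tfrac12\big)-I_{x}\big(N\mp\tfrac12,N+1\pm\tfrac12\big)\Big].
\end{equation}
Let $x$ lie in a compact subset of $(0,\hf)$. By Stirling's formula, the first term is exponentially small and each bracket is exponentially close to $1$. This is (\ref{eq:expsmall}).

At fixed $N$, the first term behaves as a positive multiple of $x^{-1/2}$ near $x=0$, and the others are bounded. Finally, let $x=\xi/N$ with $\xi=|w|^{2}/4$. The first term divided by $N$ tends to $e^{-\xi}/\sqrt{\pi\xi}$, and each bracket tends to $\mathrm{erf}\sqrt\xi$. This is (\ref{eq:peak}). \eop

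\section{CUE Plus \ldots\ Plus CUE Model}
\label{s:many}

\subsection{Introduction}

Fix $M\geq2$ and non--zero complex weights, and let $X=w_{1}U_{1}+\ldots+w_{M}U_{M}$ with independent CUE matrices. Put $\omega_{i}=|w_{i}|^{2}$, and regard $\omega_{0}=u=|z|^{2}$ as one more weight. The bulk is the interval
\begin{equation}\label{eq:bulk}
\mathcal U=\Big\{u\geq0:\ \omega_{i}<\sum_{j\neq i}\omega_{j}\ \text{ for } i=0,1,\ldots,M\Big\}.
\end{equation}
For unit weights it is $(0,2)$ if $M=2$, and $[0,M)$ if $M\geq3$.

\begin{theorem}\label{th:many}
There are real--analytic functions $F_{0},F_{1},\ldots$ on $\mathcal U$ such that, for every $r\geq1$ and uniformly for $u=|z|^{2}$ in compact subsets of $\mathcal U$,
\begin{equation}\label{eq:main}
\frac{\cN(u)}{N}=\sum_{g<r}\frac{F_{g}(u)}{N^{2g}}+O(N^{-2r}),\qquad \rho_{N}(z)=\frac1\pi\sum_{g<r}\frac{F_{g}'(u)}{N^{2g}}+O(N^{-2r}).
\end{equation}
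For general weights, $F_{0}$ and $F_{1}$ are given by (\ref{eq:F01}) and (\ref{eq:Lambda}) below. For unit weights,
\begin{equation}\label{eq:equal}
F_{0}(u)=\frac{(M-1)u}{M^{2}-u},\qquad F_{1}(u)=\frac{M^{2}(M-1)^{2}(M-2)\,u(u-1)}{(M^{2}-2M+u)^{4}}.
\end{equation}
\end{theorem}

Here $F_{0}'/\pi$ is the density (\ref{eq:limit}). For $M\geq3$ the function $F_{1}'$ has at most two zeros in $\mathcal U$. So the error in (\ref{eq:limit}) is of exact order $N^{-2}$, except on at most two circles.

\subsection{Solution}

\emph{Step 1: an integral of fixed dimension.} By Lemma~\ref{l:add}, $\Phi_{X}=\prod_{i=1}^{M}\phi(\omega_{i}t,v)$. By (\ref{eq:phi}) this satisfies the hypothesis of Lemma~\ref{l:count}. We use the representations
\[
j_{n}(t)=\int e^{\zeta-t/\zeta}\zeta^{-n-1}\frac{\dd\zeta}{2\pi i},\qquad (N-1-b)!=\int_{0}^{\infty}e^{-s}s^{N-1-b}\,\dd s,
\]
where $\zeta$ runs upwards along any vertical line in the right half--plane. They give, coefficient by coefficient in $v$,
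\[
\phi(t,v)=\int_{0}^{\infty}\dd s\int\frac{\dd\zeta}{2\pi i}\,e^{\zeta-s}s^{N-1}\zeta^{-N-1}\,(s+\zeta-N)\,e^{-t/\zeta+tv/s}.
\]
The same integral without the factor $s+\zeta-N$ equals $j_{N}(t)k(tv)$.

Insert these formulae in (\ref{eq:count}), and put $q(s)=\sum_{i=0}^{M}\omega_{i}/s_{i}$. The integral over $t$ is
\begin{equation}\label{eq:tint}
\int_{0}^{\infty}[v^{b}]\,e^{-tq(\zeta)+tvq(s)}\,\dd t=q(s)^{b}q(\zeta)^{-b-1}.
\end{equation}
It may be done first when $N\geq4$ and $u>0$. Indeed, $(\re q(\zeta))^{-b-1}\leq C\min_{i}|\zeta_{i}|^{2N}\leq C|\zeta_{0}\zeta_{1}\zeta_{2}|^{2N/3}$, while the other factors decay as $\prod_{i}|\zeta_{i}|^{-N}$. Rescaling all $s_{i}$ and $\zeta_{i}$ by $N$, we obtain
\begin{equation}\label{eq:laplace}
T_{b}=\omega_{0}N^{M+1}\int\!\!\int e^{N(S_{\beta}(s)-S_{\beta}(\zeta))}\,\mathcal A(s,\zeta)\prod_{i=0}^{M}\frac{\dd s_{i}\,\dd\zeta_{i}}{2\pi i},\qquad \beta=\frac{b+\hf}{N},
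\end{equation}
where
\[
S_{\beta}(s)=\sum_{i=0}^{M}(\log s_{i}-s_{i})+\beta\log q(s),\qquad \mathcal A(s,\zeta)=\frac{\prod_{i=1}^{M}(s_{i}+\zeta_{i}-1)}{\sqrt{q(s)q(\zeta)}\,\prod_{i=0}^{M}s_{i}\zeta_{i}}.
\]
All branches are principal, since $\re q(\zeta)>0$. The shift by $\hf$ in $\beta$ makes $\mathcal A$ symmetric in $s$ and $\zeta$.

\emph{Step 2: the saddle point.} Let $u\in\mathcal U$ and $\beta\in[0,1]$. Put $\pi_{i}=\omega_{i}/(s_{i}q(s))$, so that $\sum_{i}\pi_{i}=1$. Minus the second derivative of $S_{\beta}$ in the direction $(s_{i}h_{i})_{i}$ is $(1-\beta)|h|^{2}+\beta Q(h)$, where
\begin{equation}
Q(h)=\sum_{i}(1-2\pi_{i})h_{i}^{2}+\Big(\sum_{i}\pi_{i}h_{i}\Big)^{2}=\sum_{i<j}(\pi_{j}h_{i}+\pi_{i}h_{j})^{2}+2\sum_{i}h_{i}^{2}\sum_{\substack{j<l\\ j,l\neq i}}\pi_{j}\pi_{l}.
\end{equation}
By (\ref{eq:bulk}) at least three of the $\omega_{i}$ are positive, so $Q$ is positive definite. Hence $S_{\beta}$ is strictly concave.

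Introduce the polynomial $\Pi(s)=q(s)\prod_{i}s_{i}$, which is homogeneous of degree $M$. Then
\[
S_{\beta}=-\sum_{i}s_{i}+(1-\beta)\sum_{i}\log s_{i}+\beta\log\Pi.
\]
This tends to $-\infty$ at infinity, and for $\beta<1$ also at the boundary of the positive orthant. Suppose that for $\beta=1$ the maximum were on the boundary. Exactly one coordinate $s_{i}$ would vanish there, with $\omega_{i}>0$, and the others would equal $1$. But at that point $\partial_{i}S_{1}=-1+\sum_{j\neq i}\omega_{j}/\omega_{i}>0$.

So $S_{\beta}$ has a unique maximum $s^{*}$, which is interior and non--degenerate. It depends analytically on $(\beta,u)\in[0,1]\times\mathcal U$. In terms of $n_{i}=1-s_{i}^{*}$, the equations $\partial_{i}S_{\beta}=0$ read $n_{i}=\beta\pi_{i}$, whence
\begin{equation}\label{eq:saddle}
n_{i}(1-n_{i})=\omega_{i}e^{\xi},\qquad \sum_{i=0}^{M}n_{i}=\beta,\qquad e^{\xi}\equiv\beta/q(s^{*}).
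\end{equation}
At $\beta=1$ this is the master equation of~\cite{J}.

\emph{Step 3: global bounds.} From now on the estimates are uniform in $b$ and in $u$ in a compact subset of $\mathcal U$. Choose the lines $\zeta=s^{*}+iy$, $y\in\mathbb R^{M+1}$.

The polynomial $\Pi$ does not vanish when all its arguments are in the upper half--plane, because $\im q<0$ there. It is thus hyperbolic in the sense of G\aa rding~\cite{Gar}: the polynomial $x\mapsto\Pi(xs^{*}+y)$ has only real zeros. Hence $\Pi(s^{*}+\epsilon y)=\Pi(s^{*})\prod_{j=1}^{M}(1+\epsilon\alpha_{j})$ with real $\alpha_{j}$. Differentiating the logarithm twice gives $\sum_{j}\alpha_{j}^{2}=Q((y_{i}/s_{i}^{*})_{i})\geq c|y|^{2}$. Taking $\epsilon=i$, we conclude that
\begin{equation}\label{eq:vertical}
\re S_{\beta}(s^{*}+iy)-S_{\beta}(s^{*})\geq\tfrac12\log(1+c|y|^{2}).
\end{equation}
The amplitude and its $u$--derivative grow at most polynomially in $y$, since $1/q=\prod_{i}\zeta_{i}/\Pi$. So the $\zeta$--integral may be restricted to a fixed neighbourhood of $s^{*}$, with an exponentially small relative error.

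In the $s$--integral the amplitude is singular at the boundary. However, apart from a polynomial factor, the integrand is
\[
e^{-N\sum s_{i}}\,q(s)^{b}\prod_{i}s_{i}^{N-1}=\exp\Big((N-1)S_{\beta'}(s)-\sum_{i}s_{i}\Big),\qquad \beta'=\frac{b}{N-1}\in[0,1].
\]
Here $\beta'=\beta+O(1/N)$. By concavity, $S_{\beta'}\leq S_{\beta}(s^{*})-c$ outside a fixed neighbourhood of $s^{*}$ when $N$ is large, so this integral localizes too. When $\partial_{u}$ acts on $q(s)^{b}$, the same argument applies with $(N-2,b-1)$ in place of $(N-1,b)$. These bounds also show that, for large $N$, (\ref{eq:laplace}) is continuously differentiable in $u$, up to $u=0$ if $0\in\mathcal U$.

\emph{Step 4: the expansion.} Let $\mathcal H$ be the determinant of minus the Hessian of $S_{\beta}$ at $s^{*}$. For an analytic amplitude $a$, Laplace's method near $s^{*}$ gives
\begin{align*}
\int e^{NS_{\beta}}a\prod_{i}\dd s_{i}&\sim\frac{e^{NS_{\beta}(s^{*})}}{\sqrt{\mathcal H}}\Big(\frac{2\pi}{N}\Big)^{\frac{M+1}{2}}\sum_{j\geq0}N^{-j}\mathcal L_{j}a,\\
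\int e^{-NS_{\beta}}a\prod_{i}\frac{\dd\zeta_{i}}{2\pi i}&\sim\frac{e^{-NS_{\beta}(s^{*})}}{\sqrt{\mathcal H}}\Big(\frac{1}{2\pi N}\Big)^{\frac{M+1}{2}}\sum_{j\geq0}(-N)^{-j}\mathcal L_{j}a.
\end{align*}
Here $\mathcal L_{j}$ is a differential operator evaluated at $s^{*}$, with coefficients analytic in $(\beta,u)$. The same operators occur in both lines, because the covariance and the vertices of the second Gaussian expansion are those of the first with $N$ replaced by $-N$.

The coefficient of $N^{-n}$ in $T_{b}$ is therefore $\omega_{0}\mathcal H^{-1}\sum_{j+l=n}(-1)^{l}(\mathcal L_{j}\otimes\mathcal L_{l})\mathcal A$. It vanishes for odd $n$, since $\mathcal A$ is symmetric. Thus
\begin{equation}\label{eq:Tb}
T_{b}=\sum_{g<r}N^{-2g}\,t_{g}(\beta,u)+O(N^{-2r}),
\end{equation}
with $t_{g}$ analytic on $[0,1]\times\mathcal U$.

By Step 3, $\partial_{u}T_{b}$ also has a uniform expansion in powers of $N$, with coefficients continuous in $(\beta,u)$. Integrating it in $u$ and comparing with (\ref{eq:Tb}) shows that it is the termwise derivative of (\ref{eq:Tb}).

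We sum over $b$ with the midpoint Euler--Maclaurin formula,
\begin{equation}\label{eq:EM}
\frac1N\sum_{b=0}^{N-1}f\Big(\frac{b+\hf}{N}\Big)\sim\int_{0}^{1}\Big(f-\frac{f''}{24N^{2}}+\ldots\Big)\dd\beta,
\end{equation}
which contains only even powers of $1/N$. This proves (\ref{eq:main}).

\subsection{The First Correction}

It remains to compute $t_{0}$ and $t_{1}$. They are analytic, so it is enough to find their Taylor series at $\beta=0$. By (\ref{eq:Tb}), these series are determined by the expansions of $T_{b}$ in $1/N$ at \emph{fixed} $b=0,1,2,\ldots$.

\emph{Reduction to formal series.} Put $\Phi=\prod_{i=0}^{M}\phi(\omega_{i}t,v)$ and $\cD=u\partial_{u}$. By (\ref{eq:dphi}) and (\ref{eq:count}),
\[
T_{b}=-\int_{0}^{\infty}[v^{b}]\frac{\cD\Phi}{1-v}\,\frac{\dd t}{t}.
\]
The Taylor coefficients of $\phi$ are rational in $N$. Set $t=N\tau$ and expand them in $1/N$. Then $\Phi$ becomes $e^{-\tau(1-v)\sum\omega_{i}}$ times a formal series in $1/N$, whose coefficients are polynomials in $\tau$ and $\tau v$.

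Termwise integration of this series gives the true asymptotic series of $T_{b}$. To see this, take $\re\zeta_{i}=1$ in (\ref{eq:laplace}) and, $b$ being fixed, treat $q(s)^{b}q(\zeta)^{-b-1}$ as part of the amplitude. Laplace's method at $s=\zeta=(1,\ldots,1)$ allows us to replace this factor by its Taylor series in $1/s_{i}-1$ and $1/\zeta_{i}-1$; terms or remainders of degree $n$ contribute $O(N^{-n/2})$. By (\ref{eq:tint}), this is the termwise integration just described.

Each term of $\cD\Phi$ integrates to a rational function of $v$ which is bounded at infinity and has its only pole at $v=1$. So the extraction of $[v^{b}]$ can be turned into a residue at $v=1$. With $v=e^{-\delta}$, $t=N^{2}e^{\xi+\delta/2}$ and $N\beta=b+\hf$, we get, order by order in $1/N$,
\begin{equation}\label{eq:res}
T_{b}\sim-\mathop{\mathrm{Res}}_{\delta=0}\ \frac{e^{N\beta\delta}}{2\sinh(\delta/2)}\int\cD\Phi\,\dd\xi.
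\end{equation}

\emph{Expansion of $\Phi$.} Let $n_{i}(\xi)$ be the power series in $e^{\xi}$, without constant term, which solves the first equation in (\ref{eq:saddle}). Put $\sigma_{i}=1-2n_{i}$ and $\chi_{i}=\sigma_{i}'/\sigma_{i}$, where a prime now means $\partial_{\xi}$. Note that $\sigma_{i}'=(\sigma_{i}-\sigma_{i}^{-1})/2$.

Drop the index $i$ for a moment, and let $x=N^{2}\omega e^{\xi}$. The series $f_{+}=x^{N/2}j_{N}(x)$ and $f_{-}=x^{-N/2}k(x)$ formally solve $f''=N^{2}\sigma^{2}f/4$. By (\ref{eq:phi}) and the relation $j_{N-1}(x)=(N+x\partial_{x})j_{N}(x)$,
\[
\phi(\omega t,v)=e^{-N\delta/2}\big(f_{+}'(\xi_{+})f_{-}(\xi_{-})-f_{+}(\xi_{+})f_{-}'(\xi_{-})\big),\qquad \xi_{\pm}=\xi\pm\delta/2.
\]
Up to constant factors, $f_{\pm}=Y^{-1/2}\exp(\pm\int Y)$, where the differential equation gives
\[
Y=\frac{N\sigma}{2}+\frac{2\chi'-\chi^{2}}{4N\sigma}+O(N^{-3}).
\]
The constant is fixed by $\phi=1$ at $\delta=0$. Hence
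\[
\phi(\omega t,v)=\exp\Big(-\frac{N\delta}{2}+\int_{\xi_{-}}^{\xi_{+}}Y\Big)\,\frac{Y(\xi_{+})+Y(\xi_{-})-\hf[Y'/Y]_{\xi_{-}}^{\xi_{+}}}{2\sqrt{Y(\xi_{+})Y(\xi_{-})}}.
\]
Expanding in $\delta$ and multiplying over $i=0,\ldots,M$, we get
\begin{equation}\label{eq:WKB}
\Phi=e^{-N\delta\nu}\Big(1-\frac{\delta}{N}A+\delta^{2}B-\frac{N\delta^{3}}{24}\nu''+\ldots\Big),\qquad \nu=\sum_{i}n_{i},\quad A=\sum_{i}\frac{\chi_{i}^{2}}{4\sigma_{i}},\quad B=\sum_{i}\frac{\chi_{i}^{2}}{8}.
\end{equation}
The omitted terms have the form $N^{a}\delta^{l}f(\xi)$ with $l\geq1$ and $l-a\geq3$. Here $f$ is a power series in $e^{\xi}$ without constant term.

For any such $f$ and any $l\geq0$,
\begin{equation}\label{eq:rule}
\mathop{\mathrm{Res}}_{\delta=0}\ e^{N\beta\delta}\delta^{l}\int f\,e^{-N\delta\nu}\,\dd\xi=N^{-l-1}\,\partial_{\beta}^{l}\Big(\frac{f}{\nu'}\Big|_{\nu=\beta}\Big).
\end{equation}
This follows by expanding $f/\nu'$ in powers of $\nu$ and using $\int_{0}^{\infty}\nu^{j}e^{-N\delta\nu}\dd\nu=j!\,(N\delta)^{-j-1}$. In particular, the omitted terms do not affect $t_{0}$ or $t_{1}$.

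At fixed $\xi$ we have $\cD\nu=n_{0}'$. So (\ref{eq:res})--(\ref{eq:rule}) give
\begin{equation}
t_{0}=\frac{n_{0}'}{\nu'}=\partial_{\beta}n_{0},\qquad t_{1}=-\frac{\partial_{\beta}^{2}t_{0}}{24}+\cD\Big(\frac{A}{\nu'}-\partial_{\beta}\frac{B}{\nu'}+\frac{1}{24}\partial_{\beta}^{2}\frac{\nu''}{\nu'}\Big).
\end{equation}
Here and below $\nu=\beta$, and $\cD$ acts at fixed $\beta$.

\emph{Summation.} We have $\cD\xi=-t_{0}$ and $\partial_{\beta}\xi=1/\nu'$, so $\partial_{\beta}t_{0}=-\cD(1/\nu')$. Consequently
\[
t_{1}-\frac{\partial_{\beta}^{2}t_{0}}{24}=\partial_{\beta}\cD\Lambda,\qquad \Lambda=\frac{1}{24}\sum_{i}\Big(\frac{1}{\sigma_{i}^{3}}-\frac{3}{\sigma_{i}}+2\Big)+\frac{1-12B}{12\nu'}+\frac{1}{24}\partial_{\beta}\frac{\nu''}{\nu'},
\]
where the first term of $\Lambda$ is $\int_{-\infty}^{\xi}A$. The function $\Lambda$ is rational in the variables $\sigma_{i}=2s_{i}^{*}-1$. So these identities extend analytically from small $\beta$ to all of $(0,1]$, and any poles of $\cD\Lambda$ are removable.

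As $\beta\to0$, write $\nu'=\beta+\gamma\beta^{2}+\ldots$. Then $\nu''/\nu'=1+2\gamma\beta+\ldots$ and $B=O(\beta^{2})$. The terms containing $\gamma$ cancel, so $\Lambda=1/(12\beta)+O(\beta)$ and $\cD\Lambda\to0$. By (\ref{eq:EM}),
\begin{equation}\label{eq:F01}
F_{0}=n_{0}\big|_{\beta=1},\qquad F_{1}=u\,\partial_{u}\Lambda\big|_{\beta=1}.
\end{equation}

At $\beta=1$ we have $\sum_{i}\sigma_{i}=M-1$. Put $a_{l}=\sum_{i=0}^{M}\sigma_{i}^{-l}$ and $d=a_{1}-M+1$. Then $\nu'=d/4$, $\nu''=(a_{3}-M+1)/8$ and $\nu'''=(3a_{5}-3a_{3}+d)/16$, which gives
\begin{equation}\label{eq:Lambda}
24\Lambda\big|_{\beta=1}=2(M+1)+a_{3}-3a_{1}-\frac{3(a_{4}-2a_{2}+M-2)}{d}+\frac{3(a_{5}-a_{3})}{d^{2}}-\frac{(a_{3}-M+1)^{2}}{d^{3}}.
\end{equation}

For unit weights, uniqueness of the saddle point gives $n_{1}=\ldots=n_{M}=(1-n_{0})/M$. Then (\ref{eq:saddle}) yields the function $F_{0}$ in (\ref{eq:equal}), and
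\[
a\equiv\frac{1}{\sigma_{1}}=\frac{M^{2}-u}{M^{2}-2M+u},\qquad \frac{1}{\sigma_{0}}=\frac{a}{(M-1)a-M},\qquad d=\frac{M(M-1)(a-1)^{2}}{(M-1)a-M}.
\]
With these values (\ref{eq:Lambda}) reduces to
\[
24\Lambda\big|_{\beta=1}=2(M+1)+\frac{3M-5}{M-1}+\frac{M-2}{M}\Big((M-1)a^{3}-3a^{2}-3(M+1)a\Big).
\]
Applying $u\partial_{u}$ gives the function $F_{1}$ in (\ref{eq:equal}). This completes the proof of Theorem~\ref{th:many}. \eop

\subsection{Two Checks}

For $M=2$, formula (\ref{eq:equal}) gives $F_{1}=0$. This agrees with (\ref{eq:expsmall}), which was proved by a different method.

Moreover, $L$ is a symmetric function of $\omega_{0},\ldots,\omega_{M}$, and $\sum_{i}\omega_{i}\partial_{\omega_{i}}L=N$ by scaling. For unit weights this forces $\cN(1)=N/(M+1)$ at every $N$. Accordingly, (\ref{eq:equal}) gives $F_{0}(1)=1/(M+1)$ and $F_{1}(1)=0$.

\section{CUE Plus GUE Model}
\label{s:gue}

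\subsection{Introduction}

Fix $p>0$ and let $X=U+pH$. Here $U$ is a CUE matrix, and $H$ is an independent GUE matrix with $\E\,\Tr H^{2}=N$. Let $\mu$ be the semicircle law on $[-2,2]$, and define
\begin{equation}
S_{z}(\beta)=\int\log\big(\beta+(1-\beta)|z-ph|^{2}\big)\,\mu(\dd h),\qquad 0\leq\beta\leq1.
\end{equation}
The open domain found in~\cite{GJ} is
\begin{equation}
\Omega=\Big\{z:\ \frac{1+p^{2}}{(1+2p^{2})^{2}}(\re z)^{2}+(1+p^{2})(\im z)^{2}<1,\quad |z|^{2}>1-p^{2}\Big\}.
\end{equation}

\begin{theorem}\label{th:gue}
There are functions $\rho^{(0)},\rho^{(1)},\ldots$ on $\Omega$ such that, for every $r\geq1$ and uniformly on compact subsets of $\Omega$,
\begin{equation}
\rho_{N}(z)=\sum_{g<r}\frac{\rho^{(g)}(z)}{N^{2g}}+O(N^{-2r}),\qquad \rho^{(0)}(z)=\frac1\pi\,\partial_{z}\partial_{\bar z}\max_{0\leq\beta\leq1}S_{z}(\beta).
\end{equation}
\end{theorem}

We shall use two known facts on the GUE.
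\begin{description}
\item[(G1)] If $f$ is real and Lipschitz, then $\Tr f(H)-\E\,\Tr f(H)$ is sub--Gaussian, with a constant which depends only on the Lipschitz constant of $f$~\cite[Sec.~2.3]{AGZ}.
\item[(G2)] The joint cumulant of $\Tr(\zeta_{1}-H)^{-1},\ldots,\Tr(\zeta_{n}-H)^{-1}$ has a complete asymptotic expansion in the powers $N^{2-n-2g}$, $g\geq0$, uniformly for $\zeta_{i}$ in compact subsets of $\mathbb C\setminus\mathbb R$~\cite{BG}.
\end{description}
By Cauchy's formula, (G2) extends to traces of rational functions which are bounded on $\mathbb R$. For such an $f$, we call $\Tr f(H)-N\int f\,\dd\mu$ a \emph{centred statistic}. Centred statistics have bounded exponential moments. The expectation of a product of $n$ of them has an expansion in the powers $N^{-j}$ with $j\geq0$ and $j\equiv n\pmod 2$.

\subsection{Solution}

\emph{Step 1: the average over $U$.} Let $N\geq2$, and let $A$ be deterministic, with distinct positive squared singular values $\lambda_{i}\neq1$. Put $P(\beta)=\prod_{i}(\beta+(1-\beta)\lambda_{i})$. We claim that for every $\kappa\in(0,1)$
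\begin{equation}\label{eq:double}
\E\log|\det(A-U)|^{2}=\log P(\kappa)+\int_{0}^{1}\dd\beta\int_{\re\gamma=\kappa}\frac{\dd\gamma}{2\pi i}\,\frac{P(\beta)/P(\gamma)-1}{(\beta-\gamma)^{2}}.
\end{equation}

By (\ref{eq:psi}), Lemma~\ref{l:count} applies to $UAV$, where $V$ is another independent CUE matrix. Sonine's discontinuous integral~\cite[Sec.~13.4]{Wat} reads
\[
u\int_{0}^{\infty}j_{N}(ut)j_{0}(\lambda t)\,\dd t=\frac{(1-\lambda/u)_{+}^{N-1}}{(N-1)!}.
\]
Hence, for $UAV$,
\[
\cN(u)=\sum_{\lambda_{i}<u}\Big(1-\frac{\lambda_{i}}{u}\Big)^{N-1}\sum_{m}\frac{\ell_{im}(-u)^{m}}{\binom{N-1}{m}}=Nu\sum_{\lambda_{i}<u}\int_{0}^{\infty}\frac{(u-\lambda_{i})^{N-1}}{(u+a)^{N+1}}\,\ell_{i}(-a)\,\dd a.
\]
This is the integrated form of the formula of Wei and Fyodorov~\cite{WF}. By (\ref{eq:jensen}), the left side of (\ref{eq:double}) equals
\[
\log P(0)+\int_{0}^{1}\cN(u)\frac{\dd u}{u}=\log P(0)+\sum_{\lambda_{i}<1}\int_{0}^{\infty}\Big(\frac{1-\lambda_{i}}{1+a}\Big)^{N}\frac{\ell_{i}(-a)}{\lambda_{i}+a}\,\dd a.
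\]

The zeros of $P$ are $\gamma_{i}=\lambda_{i}/(\lambda_{i}-1)$. They are negative for $\lambda_{i}<1$, and larger than $1$ otherwise. The substitution $\beta=a/(1+a)$ turns the $i$--th term of the sum into
\[
\int_{0}^{1}\frac{P(\beta)\,\dd\beta}{P'(\gamma_{i})(\beta-\gamma_{i})^{2}}.
\]
Closing the contour to the left, we recognize (\ref{eq:double}) with $\kappa=0$. Moving the line to $\re\gamma=\kappa$ crosses, for $\beta<\kappa$, the pole at $\gamma=\beta$. Its residue is $-P'(\beta)/P(\beta)$, and this changes $\log P(0)$ into $\log P(\kappa)$. The claim is proved.

\emph{Step 2: the density.} Take $A=z-pH$, which satisfies the assumptions almost surely. Let $h_{j}$ be the eigenvalues of $H$. Write $\beta=\kappa+x$ and $\gamma=\kappa+w$, with $w=iy$. Then
\[
R\equiv\frac{P(\beta)}{P(\gamma)}=\prod_{j}\frac{1+x\theta(h_{j})}{1+w\theta(h_{j})},\qquad \theta(h)=\frac{1-|z-ph|^{2}}{\kappa+(1-\kappa)|z-ph|^{2}}.
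\]
The function $\theta$ and its derivatives in $z,\bar z$ are rational in $h$ and bounded on $\mathbb R$. Put $\Theta_{n}=\Tr\,\theta(H)^{n}$, and let $D=\partial_{z}\partial_{\bar z}$ act at fixed $\kappa$.

The first two derivatives in $\theta$ of one factor of $R$ are $(x-w)/(1+w\theta)^{2}$ and $-2w(x-w)/(1+w\theta)^{3}$. Also $1+s\leq e^{s-cs^{2}}$ for $-1\leq s\leq C$. Therefore
\begin{equation}\label{eq:DR}
\frac{|DR|}{|x-w|^{2}}\leq CN^{2}\,\frac{1+|y|}{|x-w|}\;e^{x\Theta_{1}-cx^{2}\Theta_{2}}\,Z,\qquad Z=\prod_{j}\big(1+y^{2}\theta(h_{j})^{2}\big)^{-1/2}.
\end{equation}
For $N\geq12$ we have, locally uniformly in $z$ and $\kappa$,
\begin{equation}\label{eq:Z}
\E Z^{2}\leq N^{C}(1+|y|)^{-4}.
\end{equation}
To see this, keep in $Z^{2}$ the factors of twelve eigenvalues chosen at random, and bound each factor by $|y\theta(h_{j})|^{-1/3}$. The eigenvalues are determinantal, so by Hadamard's inequality the joint density of the twelve is at most a constant times the product of one--point densities. The one--point density is bounded by a power of $N$. Finally, $|\theta|^{-1/3}$ is bounded at infinity, and it is locally integrable because the numerator of $\theta$ is quadratic in $h$.

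By (\ref{eq:DR}) and (\ref{eq:Z}) we may average (\ref{eq:double}) over $H$ and apply $D$ under the integral, in the sense of distributions. The result is
\begin{equation}\label{eq:rhoGUE}
\pi N\rho_{N}(z)=\E\,D\log P(\kappa)+\frac{1}{2\pi}\int_{-\kappa}^{1-\kappa}\dd x\int_{\mathbb R}\dd y\,\frac{\E\,DR}{(x-w)^{2}}.
\end{equation}
The right side is continuous in $z$ for each $\kappa$, by dominated convergence. So we may now choose $\kappa$ depending on $z$.

\emph{Step 3: localization.} The function $S_{z}$ is strictly concave, with
\[
S_{z}'(1)=1-|z|^{2}-p^{2},\qquad S_{z}'(0)=\int\frac{\mu(\dd h)}{|z-ph|^{2}}-1.
\]
The last integral is infinite for $z\in[-2p,2p]$. For $z=1/g+p^{2}g$ with $|g|<1/p$, it equals $(|g|^{-2}-p^{2})^{-1}$. It follows that $\Omega$ is exactly the set where $S_{z}'(0)>0>S_{z}'(1)$.

For $z\in\Omega$, let $\kappa\in(0,1)$ be the maximum point of $S_{z}$; it is smooth in $z$. Put $m_{n}=\int\theta^{n}\dd\mu$. Then $m_{1}=S_{z}'(\kappa)=0$ and $m_{2}=-S_{z}''(\kappa)>0$.

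By (G1) and (G2), $\E e^{x\Theta_{1}}\leq C$, and the event $\Theta_{2}<Nm_{2}/2$ has probability at most $Ce^{-cN^{2}}$. This event contributes $O(e^{-cN^{2}})$ to the double integral in (\ref{eq:rhoGUE}). This follows from (\ref{eq:DR}), (\ref{eq:Z}), the bound $|\Theta_{1}|\leq CN$ and the Cauchy--Schwarz inequality.

On the complementary event, concavity of the logarithm gives $Z\leq(1+y^{2})^{-cN}$. There the expectation of (\ref{eq:DR}) is at most
\[
CN^{2}\,\frac{1+|y|}{|x-w|}\,e^{-cNx^{2}}(1+y^{2})^{-cN}.
\]
We may therefore restrict (\ref{eq:rhoGUE}) to $|x|,|y|\leq N^{-2/5}$, with an error smaller than every power of $1/N$.

\emph{Step 4: the expansion.} In this square,
\[
DR=\big(D\Psi+\partial_{z}\Psi\,\partial_{\bar z}\Psi\big)e^{\Psi},\qquad \Psi=\log R=\sum_{n\geq1}\frac{(-1)^{n-1}}{n}(x^{n}-w^{n})\,\Theta_{n}.
\]
Write each $\Theta_{n}$, and each of its derivatives in $z,\bar z$, as $N$ times its semicircle average plus a centred statistic. Keep the factor $e^{-Nm_{2}(x^{2}+y^{2})/2}$ of $e^{\Psi}$ and expand everything else.

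The remaining part of the exponent is a deterministic term of size $O(N^{-1/5})$, plus centred statistics with coefficients $O(N^{-2/5})$. The terms of $\Psi$ with $n\geq n_{0}$ are bounded by $CN^{1-2n_{0}/5}$ in total. The prefactor $D\Psi+\partial_{z}\Psi\,\partial_{\bar z}\Psi$ and its Taylor remainders are divisible by $x-w$. Since centred statistics have bounded exponential moments, we obtain for any $K$ a finite sum
\begin{equation}\label{eq:local}
\frac{\E\,DR}{(x-w)^{2}}=\frac{e^{-Nm_{2}(x^{2}+y^{2})/2}}{x-w}\Big(\sum_{j,k,l}c_{jkl}(z)\,N^{j}x^{k}w^{l}+O(N^{-K})\Big).
\end{equation}
The singularity $1/(x-w)$ is integrable in the $(x,y)$--plane.

The series for $\Psi$ and its derivatives are unchanged if we exchange $x$ and $w$ and reverse the signs of $N$ and of all centred statistics. By the parity of the moments of centred statistics, this gives
\[
c_{jlk}=(-1)^{j+1}c_{jkl}.
\]
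Extend the integration of (\ref{eq:local}) to the whole plane. The term $(j,k,l)$ contributes
\[
c_{jkl}\,\mathcal I_{kl}\,N^{j-(k+l+1)/2},\qquad \mathcal I_{kl}=\frac{1}{2\pi}\iint e^{-m_{2}(x^{2}+y^{2})/2}\,\frac{x^{k}w^{l}}{x-w}\,\dd x\,\dd y.
\]
If $k+l$ is even, the reflection $(x,y)\mapsto(-x,-y)$ gives $\mathcal I_{kl}=0$. If $k+l+1=2n$, the rotation $(x,y)\mapsto(y,-x)$ gives $\mathcal I_{kl}=(-1)^{n}\mathcal I_{lk}$. So the terms $(j,k,l)$ and $(j,l,k)$ cancel unless $j-n$ is odd, and only odd powers of $N$ survive. The largest term comes from the part $N^{2}(x-w)^{2}|\partial_{z}m_{1}|^{2}$ of $\partial_{z}\Psi\,\partial_{\bar z}\Psi$, and it equals $N|\partial_{z}m_{1}|^{2}/m_{2}$.

The first term of (\ref{eq:rhoGUE}) is the expected trace of a bounded rational function of $H$. By (G2) it also expands in odd powers of $N$, starting with $N(DS_{z})(\kappa)$. Hence $\rho_{N}$ expands in powers of $N^{-2}$, and
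\[
\pi\rho^{(0)}=(DS_{z})(\kappa)-\frac{|(\partial_{z}S_{z}')(\kappa)|^{2}}{S_{z}''(\kappa)}=\partial_{z}\partial_{\bar z}\big[S_{z}(\kappa(z))\big].
\]
The last equality follows by differentiating the relation $S_{z}'(\kappa(z))=0$. \eop

\section{Summary and Prospects}
\label{s:summary}

In the bulk of each of the three models of~\cite{GJ}, the free limit is the first term of a pointwise expansion of the mean density in $1/N^{2}$. Among sums of CUE matrices with unit weights, the case $M=2$ is exceptional. All its power corrections vanish, but at the origin it has an integrable peak of width $N^{-1/2}$. For $M\geq3$ and large $N$ there is no such peak, and the first correction is given by (\ref{eq:equal}).

Several questions are left open. We have not treated the borderline, where the saddle point reaches the boundary of the integration domain; this includes the point $z=0$ at the transition $p=1$. Our estimates are not claimed to be uniform in $M$. For CUE plus GUE the proof gives an algorithm for $\rho^{(1)}$, but we have not put the result in closed form. It would also be interesting to find the angular correlations of the eigenvalues of $U_{1}+U_{2}$ near the origin, where (\ref{eq:peak}) shows that even the mean density differs from the Ginibre one.

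\begin{thebibliography}{99}

\bibitem{GJ} A. T. G\"orlich and A. Jarosz, \emph{Addition of free unitary random matrices}, arXiv:math-ph/0408019.
\bibitem{HL} U. Haagerup and F. Larsen, J. Funct. Anal. \textbf{176}, 331 (2000).
\bibitem{BD} A. Basak and A. Dembo, \emph{Limiting spectral distribution of sums of unitary and orthogonal matrices}, arXiv:1208.5100.
\bibitem{J} A. Jarosz, \emph{Summing free unitary random matrices}, arXiv:1010.5220.
\bibitem{GKZ} A. Guionnet, M. Krishnapur and O. Zeitouni, Ann. of Math. \textbf{174}, 1189 (2011).
\bibitem{RV} M. Rudelson and R. Vershynin, J. Amer. Math. Soc. \textbf{27}, 293 (2014).
\bibitem{HZ} C.-W. Ho and P. Zhong, \emph{Deformed single ring theorems}, arXiv:2210.11147.
\bibitem{CKMYZ} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan and P. Zhong, \emph{Brown measures and spectral convergence for arbitrary GUE polynomials}, arXiv:2611.12785.
\bibitem{HH} Y. He and J. Huang, \emph{The oriented Kesten--McKay law for random regular digraphs}, arXiv:2609.05297.
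\bibitem{BES} Z. Bao, L. Erd\H{o}s and K. Schnelli, Ann. Probab. \textbf{47}, 1270 (2019).
\bibitem{P} F. Parraud, \emph{Asymptotic expansion of smooth functions in deterministic and iid Haar unitary matrices, and application to tensor products of matrices}, preprint (2023).
\bibitem{CN} B. Collins and M. Nagatsu, \emph{Smooth multi--trace statistics of classical ensembles: large $N$ expansions, cumulants, and matrix integrals}, arXiv:2602.04614.
\bibitem{WF} Y. Wei and Y. V. Fyodorov, \emph{On the mean density of complex eigenvalues for an ensemble of random matrices with prescribed singular values}, arXiv:0809.2726.
\bibitem{KK} M. Kieburg and H. K\"osters, \emph{Exact relation between singular value and eigenvalue statistics}, arXiv:1601.02586.
\bibitem{K} J. C. Kluyver, Proc. Kon. Akad. Wet. Amsterdam \textbf{8}, 341 (1905).
\bibitem{MSS} A. Marcus, D. A. Spielman and N. Srivastava, \emph{Finite free convolutions of polynomials}, arXiv:1504.00350.
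\bibitem{Mac} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. (Oxford University Press, 1995).
\bibitem{Kos} E. Kostlan, Linear Algebra Appl. \textbf{162--164}, 385 (1992).
\bibitem{Hua} L. K. Hua, \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains} (American Mathematical Society, 1963).
\bibitem{Ner} Yu. A. Neretin, Duke Math. J. \textbf{114}, 239 (2002).
\bibitem{Gar} L. G\aa rding, J. Math. Mech. \textbf{8}, 957 (1959).
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices} (Cambridge University Press, 2010).
\bibitem{BG} G. Borot and A. Guionnet, Commun. Math. Phys. \textbf{317}, 447 (2013).
\bibitem{Wat} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. (Cambridge University Press, 1944).

\end{thebibliography}

\end{document}
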